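# Margin of Victory for Borda, Split Cycle and the Weighted Uncovered Set: A Short Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin of victory (MoV) of an alternative in a weighted tournament measures how much weight must be reversed to change whether it wins. Döring and Peters showed that the MoV can be computed in polynomial time for winners under Borda's rule, Split Cycle and the weighted Uncovered Set, and for Borda non-winners. For non-winners under the other two rules, they showed that the decision problem is NP-complete. We give a short proof of this classification. Each tractable case has an explicit formula, proved by counting unit reversals, and both hardness results come from one construction. We also give short proofs that the MoV is cover-consistent for Split Cycle and for every neutral, monotonic and transfer-monotonic rule. For the weighted Uncovered Set, we show that cover-consistency fails.

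## 1. Introduction

Many collective decisions rest on pairwise comparisons. Teams meet several times during a season, and voters express a preference for each pair of candidates. Recording how often each alternative prevails over each other one gives a *weighted tournament*, from which a *tournament solution* selects the winners.

Imagine a league in which every two teams play $n$ games. Once the champion is known, one may ask how many results would have to be overturned to take its title away, or to let another team share it. These numbers are the *margin of victory* (MoV). Brill, Schmidt-Kraepelin and Suksompong [1, 2] introduced the notion, and Döring and Peters [4] carried it over to weighted tournaments.

We revisit the results of Döring and Peters by overturning one game at a time. A single overturned game can achieve very little, and adding up these small effects already gives the exact answers.

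### 1.1. Our Results

We consider Borda's rule (BO), Split Cycle (SC) and the weighted Uncovered Set (wUC). The main result of [4] is the following classification, stated there in six parts (Theorems 3.1, 3.3, 3.7, 3.8, 3.13 and 3.14).

**Main Theorem.** *Consider $n$-weighted tournaments with $m\ge2$ alternatives, where $n$ is part of the input.*

1. *For a BO, SC or wUC winner, and for a BO non-winner, the MoV and a minimum reversal set can be computed in polynomial time.*
2. *For an SC or wUC non-winner, it is NP-complete to decide whether there is a constructive reversal set of size at most a given $k$. The same holds for size exactly $k$.*

Section 3 proves all six parts, and Table 1 shows what becomes simpler. Our algorithms are polynomial in $m$ and $\log n$, whereas the two flow algorithms of [4] are polynomial in $m$ and $n$.

| Case | Proof in [4] | Proof here |
|---|---|---|
| BO winner | greedy algorithm | the same, as a formula (Thm. 3.2) |
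| BO non-winner | a minimum cost flow for each target score | a formula, without flows (Thm. 3.3) |
| SC winner | a cut for each rival and each target margin | a formula, with one unweighted cut per rival (Thm. 3.4) |
| wUC winner | greedy algorithm on decreasing paths | the same, without paths (Thm. 3.5) |
| SC and wUC non-winner | two reductions, each arguing about the form of minimum reversal sets | one construction, with a cover read off any reversal set within budget (Thm. 3.6) |

*Table 1: Overview of the proofs.*

In Section 4 we turn to the longest proofs of [4], which concern *cover-consistency* (Theorems 4.10 and 4.13 there). One sorting argument gives this property for SC and for all neutral, monotonic and transfer-monotonic solutions, including BO. The property is also claimed for wUC in [4], but we give a counterexample with five alternatives. This does not affect the Main Theorem. We do not revisit the other axioms, the bounds or the experiments of [4].

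### 1.2. Related Work

The closest work is [4] itself. We keep its algorithms for BO and wUC winners, its idea of using cuts for SC, and the three-layer shape of its reductions.

Several ingredients go back to Brill et al. For $n=1$, the count in Observation 3.1 appears in [2, proof of Proposition 10], and [1, Section 5.1] remarks that a greedy algorithm handles Copeland non-winners. The paper [1] also uses minimum cuts for the top cycle and Set Cover for the uncovered set with reversal costs. The proof of its Theorem 9 charges a reversed edge to one endpoint, as we do in Theorem 3.6. Deriving cover-consistency by exchanging two alternatives is the idea of [2, Lemma 4]. The sorting operation with which we carry this out is the standard two-point rearrangement, also called polarization or compression.

Russell and Walsh [9] manipulate round robin competitions by a greedy phase followed by a minimum cost flow. Faliszewski et al. [5] study changes of single comparisons under the name *microbribery*. The averages in Theorem 3.3 resemble Schwartz's condition for possible winners of partial tournaments [10]; see Contet, Grandi and Mengin [3] for recent work on that problem. Split Cycle and its description by paths are due to Holliday and Pacuit [7].

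## 2. Preliminaries

An *$n$-weighted tournament* $T=(V,w)$, with $n\ge1$, has $m=|V|\ge2$ alternatives. Every ordered pair $(u,v)$ of distinct alternatives is an *edge* with weight $w(u,v)\in\{0,\dots,n\}$, and $w(u,v)+w(v,u)=n$. An edge of weight $n$ is *unanimous*. We say that $u$ *dominates* $v$ if $w(u,v)>n/2$, and these edges form the *margin graph*.

A *path* has distinct vertices and may use any edges. Its *strength* is the least weight of an edge on it. We write $t^+=\max\{t,0\}$.

We use two external results.

- Given a directed graph and distinct vertices $a,b$, one can find in polynomial time a vertex set that contains $a$ but not $b$ and has the fewest leaving edges [6].
- Set Cover is NP-complete [8]: given a family $\mathcal F$ of subsets of a finite set $U$ and an integer $k$, decide whether at most $k$ members of $\mathcal F$ have union $U$.

### 2.1. Weighted Tournament Solutions

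A *tournament solution* $S$ selects a nonempty set $S(T)\subseteq V$ of winners.

- $\mathrm{BO}(T)$ consists of the alternatives of maximum *score* $s(a)=\sum_{v\ne a}w(a,v)$.
- $\mathrm{SC}(T)$ consists of the undefeated alternatives. Here $b$ *defeats* $a$ if $b$ dominates $a$ and $(b,a)$ is not a minimum-weight edge of any cycle of the margin graph.
- $\mathrm{wUC}(T)$ consists of the uncovered alternatives. Here $b$ *covers* $a$ if $b$ dominates $a$ and $w(b,z)\ge w(a,z)$ for all $z\ne a,b$.

These agree with the definitions in [4], since the margin $2w(u,v)-n$ increases with the weight.

**Lemma 2.1.** *For distinct $a,b\in V$, the following are equivalent.*

1. *$b$ defeats $a$.*
2. *Every path from $a$ to $b$ has strength less than $w(b,a)$.*
3. *There is a set $X$ with $a\in X$ and $b\notin X$ such that every edge leaving $X$ has weight less than $w(b,a)$.*

We call such a set $X$ a *witness* of the defeat.

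*Proof.* For the one-edge path, (2) says that $b$ dominates $a$. Given this, the paths violating (2) are exactly those that $(b,a)$ closes to a cycle of the margin graph on which it has minimum weight. So (1) and (2) are equivalent.

If (2) holds, the alternatives reachable from $a$ along edges of weight at least $w(b,a)$ form a witness. Conversely, every path from $a$ to $b$ must leave a witness. ∎

### 2.2. Margin of Victory

A *step from $u$ to $v$* lowers $w(u,v)$ by one and raises $w(v,u)$ by one. It requires $w(u,v)>0$, and we call $u$ its *donor*. The least number of steps that turn $T$ into an $n$-weighted tournament $T'=(V,w')$ is
$$\operatorname{dist}(T,T')=\sum_{\{u,v\}}|w(u,v)-w'(u,v)|.$$
A shortest sequence changes each pair in one direction only, so at most $w(u,v)$ of its steps go from $u$ to $v$.

**Definition 2.2.** For a winner $a$ and a non-winner $d$ of $T$, let
$$\begin{aligned}\mathrm{MoV}_S(a,T)&=\min\{\operatorname{dist}(T,T'):a\notin S(T')\},\\ \mathrm{MoV}_S(d,T)&=-\min\{\operatorname{dist}(T,T'):d\in S(T')\},\end{aligned}$$
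where $\min\emptyset=\infty$. The difference $w'-w$ is a *destructive reversal set* for $a$ if $a\notin S(T')$, and a *constructive reversal set* for $d$ if $d\in S(T')$. Its *size* is $\operatorname{dist}(T,T')$.

## 3. Computing the Margin of Victory

In each tractable case we describe a sequence of steps and show that no shorter sequence works. The algorithms perform repeated steps on a pair by a single addition.

### 3.1. Borda

Winners and non-winners are both handled by one count.

**Observation 3.1.** *Suppose that $k$ steps are made, $r$ of them from $u$ to $v$. Then $s(u)-s(v)$ decreases by at most $k+r$. Equality holds if all steps are from $u$, or if all steps are to $v$.*

*Proof.* A step from $u$ to $v$ lowers the difference by two. Any other step from $u$ or to $v$ lowers it by one. The remaining steps do not lower it. ∎

**Theorem 3.2.** *Let $a\in\mathrm{BO}(T)$ and $g_b=s(a)-s(b)+1$. Then*
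$$\mathrm{MoV}_{\mathrm{BO}}(a,T)=\min_{b\ne a}c_b,\qquad c_b=\max\{\lceil g_b/2\rceil,\ g_b-w(a,b)\}.$$
*This value and a minimum reversal set can be computed in polynomial time.*

*Proof.* **Algorithm.** Choose $b$ minimizing $c_b$. Make $c_b$ steps from $a$, first to $b$ as long as possible and then to arbitrary alternatives. Stop early if the score of $a$ reaches zero.

**Correctness.** The inequality $k\ge c_b$ is equivalent to
$$k+\min\{k,w(a,b)\}\ge g_b.$$
By Observation 3.1, it is necessary for $b$ to overtake $a$ at distance $k$. By the equality case, the $c_b$ steps of the algorithm suffice. If the algorithm stops early, then $a$ has score zero and loses as well.

**Polynomial runtime.** We need $O(m^2)$ arithmetic operations. ∎

For a non-winner, the same count shows that it is enough to move weight directly to that alternative. This is why no flow is needed.

**Theorem 3.3.** *Let $d\notin\mathrm{BO}(T)$. List the other alternatives as $v_1,\dots,v_{m-1}$ in order of nonincreasing score, and let $g_i=s(v_i)-s(d)$. Then*
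$$-\mathrm{MoV}_{\mathrm{BO}}(d,T)=\max_{1\le j<m}\ \max\left\{g_j-w(v_j,d),\ \left\lceil\frac{g_1+\dots+g_j}{j+1}\right\rceil\right\}.$$
*This value and a minimum reversal set can be computed in polynomial time.*

*Proof.* We show that $d$ can be made a winner with at most $k\ge0$ steps if and only if
$$(g_i-k)^+\le w(v_i,d)\ \text{ for all } i,\qquad\text{and}\qquad\sum_i(g_i-k)^+\le k.\tag{1}$$

**Algorithm.** Given $k$ satisfying (1), make $(g_i-k)^+$ steps from each $v_i$ to $d$. Then make arbitrary further steps to $d$, until there are $k$ steps in total or no step to $d$ is possible.

**Correctness.** If no step to $d$ is possible, then $d$ has the largest possible score and wins. Otherwise, Observation 3.1 shows that $s(v_i)-s(d)$ has decreased by at least $k+(g_i-k)^+\ge g_i$ for every $i$. Again $d$ wins.

Conversely, suppose that $d$ wins in a tournament at distance at most $k$. Let $r_i$ count the steps from $v_i$ to $d$ in a shortest sequence leading there. Observation 3.1 gives $r_i\ge(g_i-k)^+$. Since $r_i\le w(v_i,d)$ and $\sum_i r_i\le k$, condition (1) follows.

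Finally, the $g_i$ are nonincreasing, so
$$\sum_i(g_i-k)^+=\max_{0\le j<m}(g_1+\dots+g_j-jk).$$
Hence the least $k$ satisfying (1) is the stated maximum.

**Polynomial runtime.** Computing and sorting the scores, evaluating the formula and making the steps take $O(m^2)$ arithmetic operations. ∎

### 3.2. Split Cycle

Fix $a\in\mathrm{SC}(T)$ and a rival $b\ne a$. A cheapest way to let $b$ defeat $a$ is to strengthen the edge $(b,a)$. Other edges need to change only when weight $n$ is not enough.

To make this precise, call a path from $a$ to $b$ with at least two edges a *detour*. We use two numbers.

- $p_b$ is the maximum of $\lfloor n/2\rfloor$ and the strengths of all detours.
- $\lambda_b$ is the minimum, over all sets $X$ with $a\in X$ and $b\notin X$, of the number of unanimous edges other than $(a,b)$ that leave $X$.

By Lemma 2.1, $b$ defeats $a$ exactly when $w(b,a)>p_b$. Moreover, $\lambda_b>0$ exactly when some detour consists of unanimous edges, that is, when $p_b=n$.

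**Theorem 3.4.** *For $a\in\mathrm{SC}(T)$, we have*
$$\mathrm{MoV}_{\mathrm{SC}}(a,T)=\min_{b\ne a}c_b,\qquad c_b=p_b-w(b,a)+\max\{1,\lambda_b\}.$$
*This value and a minimum reversal set can be computed in polynomial time.*

*Proof.* **Algorithm.** Choose $b$ minimizing $c_b$. If $\lambda_b=0$, raise $w(b,a)$ to $p_b+1\le n$. Otherwise, raise $w(b,a)$ to $n$, take a set $X$ attaining $\lambda_b$, and lower each of the $\lambda_b$ counted edges by one.

**Correctness.** The algorithm makes $c_b$ steps, after which $b$ defeats $a$. In the first case this holds because $p_b$ is unchanged. In the second case no unanimous edge leaves $X$ any more, so $X$ is a witness.

For the lower bound, take any rival $b$ and any sequence of steps after which $b$ defeats $a$. Follow the *gap* $p_b-w(b,a)$ along the sequence. It starts at some value $g\ge0$ and ends below zero. A step between $a$ and $b$ changes $w(b,a)$ by one and affects no detour. Every other step, which we call *outer*, fixes $w(b,a)$ and changes $p_b$ by at most one. So at least $g+1$ steps decrease the gap. This settles the case $\lambda_b=0$.

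Now suppose that initially $\lambda_b=\lambda\ge1$. Then $p_b$ must fall below $n$, but it stays equal to $n$ until $\lambda_b$ reaches zero. Only outer steps change $\lambda_b$, each by at most one. Thus there are at least $\lambda$ outer steps, and the first $\lambda-1$ of them leave the gap unchanged. Altogether there are at least $(g+1)+(\lambda-1)=c_b$ steps.

**Polynomial runtime.** To find $p_b$, delete $(a,b)$ and test, for each of the $O(m^2)$ occurring weights, whether $b$ is reachable from $a$ along edges of at least that weight. One minimum cut computation gives $\lambda_b$ and $X$. ∎

### 3.3. Weighted Uncovered Set

Here we add up the amounts by which the inequalities that define covering are violated.

**Theorem 3.5.** *For $a\in\mathrm{wUC}(T)$, we have $\mathrm{MoV}_{\mathrm{wUC}}(a,T)=\min_{b\ne a}c_b$, where*
$$c_b=\bigl(\lfloor n/2\rfloor+1-w(b,a)\bigr)^++\sum_{z\ne a,b}\bigl(w(a,z)-w(b,z)\bigr)^+.$$
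*This value and a minimum reversal set can be computed in polynomial time.*

*Proof.* **Algorithm.** Choose $b$ minimizing $c_b$. Raise $w(b,a)$ and each $w(b,z)$ by the corresponding summand.

**Correctness.** By definition, $b$ covers $a$ exactly when $c_b=0$. The algorithm achieves this in $c_b$ steps. No shorter sequence does, since a step affects at most one summand and changes it by at most one.

**Polynomial runtime.** We need $O(m^2)$ arithmetic operations. ∎

### 3.4. Non-Winners of Split Cycle and the Weighted Uncovered Set

The two remaining cases share a reduction, in which the donors of the steps determine a set cover.

**Theorem 3.6.** *Let $S\in\{\mathrm{SC},\mathrm{wUC}\}$. Given $n$, an $n$-weighted tournament $T$, a non-winner $d$ and an integer $k$, it is NP-complete to decide whether $d$ has a constructive reversal set of size at most $k$. The same holds for size exactly $k$.*

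*Proof.* The problems are in NP, since winners can be recognized in polynomial time. For SC this is a reachability test by Lemma 2.1. We reduce from Set Cover, where we may assume $\bigcup\mathcal F=U\ne\emptyset$ and $1\le k\le|\mathcal F|$.

**Construction.** Let $n=2k$, and let $V$ be the disjoint union of $\{d\}$, $\mathcal F$ and $U$. Put $t=0$ for SC and $t=n-1$ for wUC. For $u\in U$ and $F\in\mathcal F$, set
$$w(u,d)=n,\qquad w(d,F)=n-1,\qquad w(u,F)=\begin{cases}t&\text{if }u\in F,\\ t+1&\text{if }u\notin F.\end{cases}$$
Edges within $U$ and within $\mathcal F$ have weight $n/2$.

**Set cover to reversal set.** Extend a cover to exactly $k$ sets, and make one step from each of them to $d$. No member of $\mathcal F$ dominates $d$. For $u\in U$, choose a set $F\ni u$ of the cover, so that $w'(d,F)=n$.

- For SC, the path $(d,F,u)$ has strength $n$, so $u$ does not defeat $d$.
- For wUC, we have $w'(d,F)>n-1=w'(u,F)$, so $u$ does not cover $d$.

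Thus $d$ has a constructive reversal set of size exactly $k$.

**Reversal set to set cover.** Let $T'$ arise from $T$ by at most $k$ steps. For $u\in U$, put
$$Y_u=\{u\}\cup\{F\in\mathcal F:u\in F\}.$$
We claim that *if some $Y_u$ contains no donor, then $d\notin S(T')$.* In this situation no edge starting in $Y_u$ has lost weight, and no edge ending in $Y_u$ has gained weight. In particular, $w'(u,d)=n$.

- For SC, the unanimous edges of $T$ are the edges $(v,d)$ with $v\in U$ and the edges $(F,v)$ with $v\in F$. None of them enters $Y_u$ from outside, so no unanimous edge of $T'$ does. Hence $V\setminus Y_u$ witnesses that $u$ defeats $d$.
- For wUC, the alternative $u$ covers $d$, because
$$\begin{aligned}w'(u,F)&\ge n-1\ge w'(d,F)&&\text{if }u\in F,\\ w'(u,F)&=n\ge w'(d,F)&&\text{if }u\notin F,\\ w'(u,v)&\ge n/2=k\ge w'(d,v)&&\text{if }v\in U\setminus\{u\}.\end{aligned}$$
The last inequality holds since $w(d,v)=0$ and at most $k$ steps were made.

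This proves the claim. Applied with no steps, it shows that $d$ is a non-winner of $T$.

If $d\in S(T')$, then every $Y_u$ contains one of the at most $k$ donors. Take the donors in $\mathcal F$, and for each donor in $U$ add one set containing it. This is a cover with at most $k$ sets. ∎

Theorems 3.2–3.6 together prove the Main Theorem.

*Remark.* The equality $n=2k$ is used only for wUC. For SC, the same proof gives NP-completeness already for $n=2$.

## 4. Structural Results

We call $\mathrm{MoV}_S$ *cover-consistent* if $\mathrm{MoV}_S(x,T)\ge\mathrm{MoV}_S(y,T)$ whenever $x$ covers $y$ in $T$. We use three properties of a solution $S$.

- $S$ is *neutral* if renaming the alternatives renames the winners accordingly. This is part of the definition of a solution in [2], and [4] uses it through isomorphisms.
- $S$ is *monotonic* if a winner $a$ still wins after a step to $a$.
- $S$ is *transfer-monotonic* if a winner $a$ still wins after a *transfer* from any $b\ne a$ to $a$. Such a transfer lowers $w(b,z)$ by one and raises $w(a,z)$ by one, for some $z\ne a,b$.

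### 4.1. Cover-Consistency

Fix distinct alternatives $x$ and $y$. Obtain $T^*=(V,w^*)$ from $T$ by sorting each of the pairs
$$\bigl(w(x,y),w(y,x)\bigr)\qquad\text{and}\qquad\bigl(w(x,z),w(y,z)\bigr),\quad z\ne x,y,$$
so that the larger weight comes first. The opposite edges are adjusted accordingly, and all other weights are kept.

**Lemma 4.1.** *Suppose that for all $T$ and all distinct $x,y$,*
$$\text{(A)}\quad y\in S(T)\Rightarrow x\in S(T^*),\qquad\qquad\text{(B)}\quad x\notin S(T)\Rightarrow y\notin S(T^*).$$
*Then $\mathrm{MoV}_S$ is cover-consistent.*

*Proof.* Let $x$ cover $y$ in $T$, so that $T^*=T$. For $p\ge q$, the function $t\mapsto|p-t|-|q-t|$ is nonincreasing. Therefore
$$|p-p'|+|q-q'|\le|p-q'|+|q-p'|\qquad\text{whenever }p\ge q\text{ and }p'\ge q'.$$
Applying this to each sorted pair gives $\operatorname{dist}(T,(T')^*)\le\operatorname{dist}(T,T')$ for every $T'$.

If $x$ and $y$ both lose in $T$, apply (A) to a nearest $T'$ in which $y$ wins. Then $x$ wins in $(T')^*$, which is at least as near. If both win, apply (B) in the same way to a nearest $T'$ in which $x$ loses. In either case the required inequality follows, and it is trivial if no such $T'$ exists. If exactly one of the two wins, then by (A) it is $x$, and the signs of the two values settle the claim. ∎

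**Theorem 4.2.** *If $S$ is neutral, monotonic and transfer-monotonic, then $\mathrm{MoV}_S$ is cover-consistent. In particular, this holds for BO.*

*Proof.* We get from $T$ to $T^*$ by steps and transfers from $y$ to $x$, and back by steps and transfers from $x$ to $y$. Hence $x\in S(T)$ implies $x\in S(T^*)$, and $y\notin S(T)$ implies $y\notin S(T^*)$. Exchanging the names of $x$ and $y$ in $T$ does not change $T^*$. By neutrality, the two implications therefore give (A) and (B).

BO is neutral, and a step or transfer to $a$ raises $s(a)$ and no other score. So BO satisfies the hypotheses. ∎

**Theorem 4.3.** *$\mathrm{MoV}_{\mathrm{SC}}$ is cover-consistent.*

*Proof.* Note that if a set contains both $x$ and $y$, then sorting only permutes the weights of the edges leaving it.

**Condition (A).** We prove the contrapositive. Let $z$ defeat $x$ in $T^*$, with witness $X$. Then $z\ne y$, as $y$ does not dominate $x$ in $T^*$. Since $w^*(y,v)\le w^*(x,v)$ for all $v\ne x,y$, the set $X\cup\{y\}$ is also a witness. Since $w(z,y)\ge w^*(z,x)$, this set witnesses that $z$ defeats $y$ in $T$.

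**Condition (B).** Let $z$ defeat $x$ in $T$, with witness $X$. Let $\pi$ exchange $x$ and $y$ and fix all other alternatives. Sorting gives $w^*(\pi z,y)\ge w(z,x)$.

If $y\in X$, then $\pi z=z$, and $X$ witnesses that $z$ defeats $y$ in $T^*$. If $y\notin X$, then every edge $(u,v)$ leaving $X$ has $u\ne y$ and $v\ne x$, and so $w^*(\pi u,\pi v)\le w(u,v)$. Hence $\pi X$ witnesses that $\pi z$ defeats $y$ in $T^*$. ∎

### 4.2. A Counterexample for the Weighted Uncovered Set

In [4, Theorem 4.11], cover-consistency for wUC is deduced from transfer-monotonicity [4, Proposition 4.6]. However, wUC is not transfer-monotonic. Take three alternatives with $n=3$, $w(a,b)=w(b,c)=2$ and $w(c,a)=3$. Then $a$ is uncovered, but after the transfer from $b$ to $a$ it is covered by $c$. The conclusion fails as well.

**Proposition 4.4.** *$\mathrm{MoV}_{\mathrm{wUC}}$ is not cover-consistent.*

*Proof.* Let $n=9$ and $V=\{x,y,z_0,z_1,z_2\}$, with indices modulo 3. Set
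$$w(x,y)=5,\qquad w(z_i,x)=7,\qquad w(z_i,y)=9,\qquad w(z_i,z_{i+1})=6.$$
Then $x$ covers $y$. Four steps from $x$ to $y$ give $w'(y,x)=8>w'(z_i,x)$ and leave $y$ uncovered. So $\mathrm{MoV}_{\mathrm{wUC}}(y,T)\ge-4$.

Each $z_i$ covers $x$. Its weights against $y$, $z_{i+1}$ and $z_{i-1}$ exceed those of $x$ by $4$, $4$ and $1$, respectively. Suppose that at most four steps make $x$ uncovered. Let $r_i$ count the steps on the pairs $\{x,z_i\}$ and $\{z_i,z_{i+1}\}$, so that $r_0+r_1+r_2\le4$.

An excess of $4$ cannot become negative. So for every $i$, either $z_i$ stops dominating $x$, which needs $r_i\ge3$, or the excess of $1$ becomes negative, which needs $r_{i-1}\ge2$. Choose $j$ with $r_j\le1$. The condition for $i=j$ forces $r_{j-1}\ge2$, and the condition for $i=j+1$ forces $r_{j+1}\ge3$. This contradicts $r_0+r_1+r_2\le4$. Hence $\mathrm{MoV}_{\mathrm{wUC}}(x,T)\le-5$. ∎

## 5. Conclusion

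The complexity classification of Döring and Peters follows from tracking single steps. In the tractable cases, bounding the progress of each step gives a formula and an optimal reversal set. In the hard cases, the donors give a set cover. For cover-consistency, the key fact is that sorting never increases the distance from an already sorted tournament.

Our counting relies on all steps having the same cost, as they do in [4]. It would be interesting to know whether other weighted tournament solutions admit similar formulas in this model.
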